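# The Computational Cost of Noise in Robust M-Estimation of Location

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much noise can a robust location objective tolerate before its global minimization becomes expensive? We consider the Cauchy loss ($q=2$) and the Geman–McClure loss ($q=4$) at unit scale, with $n$ samples within distance $\kappa$ of the ground truth, in unrestricted dimension. For small constant $\kappa$, the objective is known to have one local minimum. We prove that when $\kappa$ is any fixed positive power of $n$, high-accuracy global minimization needs time $n^{1-o(1)}\min\{n,\kappa^{q-1}\}$ under the randomized Strong Exponential Time Hypothesis. We also give a randomized algorithm that takes time $n\min\{n,\kappa^q\}$, up to factors polynomial in the dimension and the number of bits of precision. Up to these factors and under the hypothesis, almost linear time is therefore attainable for subpolynomial noise and for no polynomial noise level, and the optimal exponent of $n$ is exactly two once $\kappa\ge n^{1/(q-1)}$. We further prove an unconditional lower bound for methods that use finite-precision values and gradients. The algorithm rests on a landscape result: the reweighted-mean iteration can stall at only $O(\kappa^q\log^2\kappa)$ well-separated points, whatever the dimension. The exponent $q$ is optimal in every dimension at least $q$.**

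***Index Terms*—Robust location estimation, M-estimator, worst-case noise, landscape analysis, fine-grained complexity.**

## I. Introduction

Robust M-estimators of location limit the influence of distant samples by replacing the squared error with a slowly growing loss [1], [2]. The Cauchy and Geman–McClure losses are two standard choices. Both give non-convex objectives, so an iterative method may stop at a point other than the estimator it was meant to compute.

One line of work identifies conditions under which this does not happen. Mei, Bai and Montanari [3] obtain benign landscapes from stochastic assumptions on the data. Yang, Zhao and Sun [4] use a worst-case model in which every noise vector has norm at most $\kappa$. They show that all stationary points lie within $\kappa$ of the ground truth, and that the local minimum is unique when $\kappa$ is below a small constant. Gradient descent, whose steps take time linear in the sample size $n$, then finds the estimator. Uniqueness fails at larger noise levels, but this alone does not rule out a different method that is about as fast.

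A second line of work treats arbitrary data. Minimizing the Geman–McClure objective is the same as finding the mode of a kernel density estimate with kernel $1/(1+\|x\|^2)$. Lee et al. [5] reduce Gaussian mode finding to low-dimensional polynomial systems. Luo, Musco and Widdershoven [6] extend the dimension reduction to other kernels, including this one, with running time exponential in the inverse squared relative accuracy. They prove NP-hardness for the box kernel and ask for lower bounds or polynomial algorithms for kernels used in practice. Shenmaier's candidate centers [7] form a set of polynomial size for each fixed relative accuracy. Conditional quadratic lower bounds are known for kernel learning problems [8] and kernel matrix–vector products [9]. We know of none for location M-estimation, where all weights are equal and the output is a single unconstrained point.

This paper determines how far fast global minimization extends beyond the regime of [4]. Under the Strong Exponential Time Hypothesis (SETH), it extends to $\kappa=n^{o(1)}$ and to no fixed positive power of $n$. Table I summarizes the results. The lower bounds start from an electrostatic equilibrium with many wells of nearly equal depth. A small perturbation of the samples then makes the deepest well encode the solution of a hard search problem.

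**Table I.** Worst-case orders for large $\kappa$. We omit logarithms, factors depending polynomially on dimension and bit precision, and $n^{o(1)}$ in the SETH row, where $\kappa$ is a fixed power of $n$.

| | Cauchy | Geman–McClure |
|---|---|---|
| Separated stalled points | $\kappa^2$ | $\kappa^4$ |
| Gradient calls, lower bound | $\kappa$ | $\kappa^3$ |
| Time, lower bound under SETH | $n\min\{n,\kappa\}$ | $n\min\{n,\kappa^3\}$ |
| Time, upper bound | $n\min\{n,\kappa^2\}$ | $n\min\{n,\kappa^4\}$ |

All proofs are in the appendices.

## II. Problem Formulation

The samples are $x_i=\mu^\star+\varepsilon_i\in\mathbb R^p$, and the estimator minimizes

$$\mathcal L(\mu)=\frac1n\sum_{i=1}^n\ell(\|x_i-\mu\|^2). \tag{1}$$

**Assumption 1** (Loss)**.** *Either $\ell(t)=\ln(1+t)$ and $q=2$, or $\ell(t)=t/(1+t)$ and $q=4$. In both cases $\ell'(t)=(1+t)^{-q/2}$.*

**Assumption 2** (Worst-case Noise)**.** *For a known $\kappa\ge2$, every $\|\varepsilon_i\|$ is at most $\kappa$.*

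Both assumptions hold throughout. A global minimizer exists, since projection onto the convex hull of the samples cannot increase (1). An *$\epsilon$-minimizer* is a point with $\mathcal L(\mu)\le\min\mathcal L+\epsilon$.

An *instance* consists of rational samples and rational numbers $\kappa$ and $\epsilon>0$. We write $b$ for a bound on the bit lengths of $n$, $\kappa$, $\epsilon$ and each coordinate. An algorithm *solves* the instance if it returns an $\epsilon$-minimizer with probability at least $2/3$. The closed ball with center $c$ and radius $r$ is $\mathcal B(c,r)$.

*Remark 3.* A loss with scale parameter $\phi$, as in [4], reduces to this case on replacing $\kappa$ by $\kappa/\sqrt\phi$. We do not use the positive lower bound on $\ell'$ assumed in [4], which these losses satisfy only on bounded ranges.

## III. Geometric Analysis

The usual fixed-point iteration for (1) is the reweighted mean

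$$T(\mu)=\frac{\sum_i\ell'(\|x_i-\mu\|^2)\,x_i}{\sum_i\ell'(\|x_i-\mu\|^2)}.$$

Call $\mu$ *$\theta$-stalled* if $\|T(\mu)-\mu\|\le\theta$. The stationary points are exactly the $0$-stalled points. Call a set *separated* if its pairwise distances exceed $2$.

**Theorem 4** (Dimension-free Size of the Stalled Set)**.** *There is an absolute constant $\theta_0>0$ such that, for all $n$, $p$ and samples, every separated set of $\theta_0$-stalled points has $O(\kappa^q\log^2\kappa)$ elements. For $p\ge q$ and all large $\kappa$, some samples admit such a set with $\Omega(\kappa^q)$ elements. The implied constants are absolute.*

The ball $\mathcal B(\mu^\star,\kappa)$, to which [4] confines the stationary points, has room for order $\kappa^p$ separated points when $p$ is fixed. Theorem 4 replaces the dimension by $2$ or $4$. It does not count stationary points that lie close together.

The next construction is the basis of both lower bounds. We regard $\mathbb R^q$ as a subspace of $\mathbb R^p$.

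**Proposition 5** (Many Wells of Nearly Equal Depth)**.** *There is an absolute constant $\delta_0>0$ with the following property. For a large integer $m$, put $R=m\ln^2m$ and $\omega=1/\ln m$. There are $K\asymp m^{q-1}$ explicit sites $z_1,\dots,z_K$ on the sphere of radius $R$ in $\mathbb R^q$, pairwise $\Omega(\ln^2m)$ apart, for which the statements below hold in every dimension $p\ge q$.*

*Let $f_l(\mu)$ be the average of $\ell(\|x-\mu\|^2)$ over any nonempty finite multiset of points $x\in\mathcal B(z_l,\delta_0)$. Put $F=\sum_lf_l$, $v=\sum_l\ell(\|z_l-z_1\|^2)$ and $\mathcal B_j=\mathcal B(z_j,1/4)$.*

*(a) If $z_j$ is a site nearest to $\mu$, then $\sum_{l\ne j}\|\mu-z_l\|^{1-q}=O(\omega)$.*

*(b) On $\mathcal B_j$, the function $\sum_{l\ne j}f_l$ equals $v+O(\omega)$ and has gradient $O(\omega)$, and both $f_j$ and $F$ are strongly convex.*

*(c) Outside $\bigcup_j\mathcal B_j$, we have $F\ge v+1/20$.*

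Placing one sample at each site gives $\Omega((\kappa/\log^2\kappa)^{q-1})$ separated, nondegenerate local minima. Each has a strongly convex neighborhood of constant radius. The difficulty lies in choosing among them.

## IV. Complexity of Global Minimization

We begin with methods that access the data only through (1). A *$b$-bit oracle* receives $\mu$ and returns $\mathcal L(\mu)$ and $\nabla\mathcal L(\mu)$, each with an arbitrary error of size at most $2^{-b}$.

**Theorem 6** (Unconditional Lower Bound)**.** *There is an absolute constant $c>0$ with the following property. For $p=q$ and every large $\kappa$, there is $n\asymp(\kappa/\log^2\kappa)^{q-1}$ such that any randomized method that finds a $(c/n)$-minimizer with probability $2/3$, for all samples and all $b$-bit oracles, makes $\Omega(n/(b+\log\kappa))$ calls in the worst case.*

This covers gradient descent with any oracle-based rule for step sizes and restarts. It does not cover algorithms that inspect the samples. For those we use SETH in its randomized form [10]: for every $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)N})$.

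**Theorem 7** (Lower Bound for All Algorithms)**.** *Assume SETH. Fix $\beta,\gamma>0$ and put $\lambda=\min\{1,(q-1)\beta\}$. There is a constant $C$ such that no algorithm with running time $O(n^{1+\lambda-\gamma})$ solves all instances with*

$$\kappa\le n^\beta,\qquad p\le C\log n,\qquad b\le C\log^2n.$$

*The same holds for instances with $\kappa\le n^\beta$, $p\le n^\gamma$ and $b\le C\log n$, for which $\epsilon$ is inverse polynomial. Both statements also hold for the task of returning a point within distance $1$ of a global minimizer.*

The hard instances contain nearly tied minima. Theorem 7 thus concerns computing the M-estimator itself, and makes no claim about coarse approximation of the optimal value. The next result limits how much the bound can be improved.

**Theorem 8** (Global Minimization)**.** *A randomized algorithm solves every instance in time $n\min\{n,\kappa^q\}\operatorname{poly}(p,b)$. The bound $n^2\operatorname{poly}(p,b)$ is achieved deterministically.*

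Theorems 7 and 8 immediately give the following.

**Corollary 9** (Cost of Noise)**.** *For $\beta>0$, let $e(\beta)$ be the infimum of the exponents $e$ for which instances with $\kappa\le n^\beta$ can be solved in time $n^e\operatorname{poly}(p,b)$. Under SETH,*

$$1+\min\{1,(q-1)\beta\}\le e(\beta)\le1+\min\{1,q\beta\}.$$

*In particular, $e(\beta)>1$ for every $\beta>0$, and $e(\beta)=2$ for $\beta\ge1/(q-1)$. For $\kappa=n^{o(1)}$, time $n^{1+o(1)}\operatorname{poly}(p,b)$ suffices.*

For the Geman–McClure loss used in the experiments of [4], noise of size $n^{1/3}$ therefore already forces the same exponent as arbitrary data.

## V. Conclusion

For the Cauchy and Geman–McClure losses, almost linear dependence on the sample size persists far beyond the noise levels that guarantee a unique local minimum. Under SETH it ends at polynomial noise, and the exponent then rises to exactly two. For $0<\beta<1/(q-1)$, our upper and lower bounds differ by a factor of at most about $\kappa$, and the exact exponent in that range remains open.

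## Appendix A: Proof of Theorem 4

A trace bound will show that only $q$ directions can fail to contract, an idea familiar from dimension bounds for attractors [11]. We enumerate these directions and recover the others with a shrinking scale, as in graduated non-convexity [12].

For a center $c$ and a scale $r\ge1$, define

$$y_i=x_i-c,\qquad t_i=\sqrt{r^2+\|y_i\|^2},\qquad \pi_i=\frac{t_i^{-q}}{\sum_jt_j^{-q}},$$

$$T(c,r)=\sum_i\pi_ix_i,\qquad M(c,r)=q\sum_i\pi_i\frac{y_iy_i^\top}{t_i^2}.$$

The matrix $M$ is positive semidefinite with trace at most $q$. For a subspace $E$, let $P$ and $Q$ be the projections onto $E$ and $E^\perp$. For any constant $\eta>0$, we can find in polynomial time a subspace with

$$\dim E\le q/\eta,\qquad\|QMQ\|\le1.01\eta. \tag{2}$$

Indeed, while the second inequality fails, an approximate top-eigenvector computation gives a unit vector in $E^\perp$ with Rayleigh quotient at least $\eta$, which we adjoin to $E$. The trace bounds the number of steps.

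Given a point $\hat\mu$, a hat denotes the value of a quantity at $(c,r)=(\hat\mu,1)$. Put

$$w(r)=\sum_{i:\hat t_i<r}\hat\pi_i,\qquad \lambda_i=(\hat t_i/t_i)^q,\qquad\Lambda=\sum_i\hat\pi_i\lambda_i,$$

so that $\Lambda\pi_i=\hat\pi_i\lambda_i$. If $\|c-\hat\mu\|\le2r$, then $|t_i-\hat t_i|\le3r$ by the triangle inequality. Since $t_i\ge r$, it follows that $\hat t_i\le4t_i$ and

$$\Lambda\le4^q,\qquad|\lambda_i-1|=O(r/t_i)=O(\min\{1,r/\hat t_i\}). \tag{3}$$

**Lemma 10** (Refinement by a Constant Factor)**.** *There is an absolute constant $C_1\ge1$ with the following property. Fix $\theta\in(0,1)$. From $c$ and $r\ge1$ we can compute $O_\theta(1)$ points such that every $\theta$-stalled $\hat\mu\in\mathcal B(c,2r)$ with $w(r)\le\theta$ is within $C_1\theta r$ of one of them.*

*Proof.* If $\hat t_i\ge r$, then $t_i\le4\hat t_i$, so $\lambda_i\ge4^{-q}$. By (3),

$$\hat\pi_i=\Lambda\pi_i(1+g_ir/t_i)\quad\text{with }g_i=O(1).$$

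If $\hat t_i<r$, set $g_i=0$. For these indices, $\|y_i\|\le3r$ and $|\hat\pi_i-\Lambda\pi_i|\le\hat\pi_i$. Hence

$$\hat\mu-c=\sum_i\hat\pi_iy_i+O(\theta)=\Lambda\Big(T(c,r)-c+r\sum_i\pi_ig_i\frac{y_i}{t_i}\Big)+O(\theta r).$$

Take $E$ from (2) with $\eta=\theta^2$. Adjoin $T(c,r)-c$ unless it is already within $\theta r$ of $E$. For a unit vector $e\perp E$, Cauchy–Schwarz gives

$$\Big|\sum_i\pi_ig_i\langle e,y_i\rangle/t_i\Big|=O\big(\sqrt{e^\top Me}\big)=O(\theta).$$

Thus $\hat\mu$ is within $O(\theta r)$ of $c+E$. Output a $\theta r$-net of $(c+E)\cap\mathcal B(c,2r)$. ∎

**Lemma 11** (Linearization)**.** *Let $\theta$ be sufficiently small and $r\ge1$. If $\hat\mu\in\mathcal B(c,r)$ is $\theta$-stalled and $w(r/\theta)\le\theta$, then*

$$T(c,r)-\hat\mu=\hat M(c-\hat\mu)+O(\theta r),\qquad\|M(c,r)-\hat M\|=O(\theta).$$

*Proof.* By (3), $\sum_i\hat\pi_i|\lambda_i-1|=O(\theta)$. Therefore $\Lambda=1+O(\theta)$ and $\sum_i|\pi_i-\hat\pi_i|=O(\theta)$.

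Let $\Delta=c-\hat\mu$, so that $t_i^2=\hat t_i^2-2\langle\hat y_i,\Delta\rangle+O(r^2)$. When $\hat t_i\ge r/\theta$, Taylor expansion gives

$$(\lambda_i-1)\hat y_i=q\frac{\hat y_i\hat y_i^\top}{\hat t_i^2}\Delta+O(\theta r),\qquad\frac{y_i}{t_i}=\frac{\hat y_i}{\hat t_i}+O(\theta).$$

For the other indices, the same formulas hold with errors $O(r)$ and $O(1)$, by (3). These indices have total $\hat\pi$-weight at most $\theta$. Averaging the second formula's outer products proves the claim about $M$. Averaging the first formula proves the claim about $T$, because

$$\Lambda\,(T(c,r)-\hat\mu)=\sum_i\hat\pi_i(\lambda_i-1)\hat y_i+O(\theta).\qquad∎$$

**A random list.** Fix a small absolute constant $\theta_0$ and put $\theta_1=2C_1\theta_0$. Let $J=O(\log\kappa)$ be the number of powers of two in $[1,3\kappa]$. For each such power $s$, do the following.

1. Draw $\lceil3J(3\kappa/s)^q/\theta_0\rceil$ samples independently and uniformly. Apply Lemma 10 at each, with scale $s$ and parameter $\theta_0$.
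2. If $C_1\theta_0s\le1$, add all resulting points to the list.
3. Otherwise, treat each resulting point $c$ as follows. Take $E$ from (2) for $M(c,\theta_1s)$ with $\eta=0.81$, so that $\dim E\le q$. For each $e$ in a $0.01$-net of $E\cap\mathcal B(Pc,\theta_1s)$, start at $\mu=e+Qc$ and $r=\theta_1s$. While $r\ge1$, update
$$\mu\leftarrow e+Q\,T(\mu,r),\qquad r\leftarrow0.9r.$$
Add the final $\mu$ to the list.

The nets can be chosen with $O(s^q)$ points, so the list has $O(\kappa^q\log^2\kappa)$ entries. We claim that any fixed $\theta_0$-stalled point $\hat\mu$ is within distance $1$ of the list with probability at least $0.9$.

Since $\hat\mu$ is within $1$ of the convex hull of the samples, $1\le\hat t_i<3\kappa$. Let $r_0\ge1$ be the largest power of two with $w(r_0)\le\theta_0$. As $w(2r_0)>\theta_0$, there is a power of two $s\in[1,r_0]$ for which the shell $\{i:s\le\hat t_i<2s\}$ has $\hat\pi$-weight at least $\theta_0/J$. Each index in this shell has weight at most $(3\kappa/s)^q/n$. Step 1 therefore draws a sample from the shell with probability at least $1-e^{-3}>0.9$.

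In that event, since $w(s)\le\theta_0$, Lemma 10 yields $c$ with $\|c-\hat\mu\|\le C_1\theta_0s$. This settles the case of Step 2.

In Step 3, choose the net point with $\|e-P\hat\mu\|\le0.01$. Initially $\|\mu-\hat\mu\|\le r/2+0.01\le r$. At every scale used, $w(r/\theta_1)\le w(s)\le\theta_1$, so Lemma 11 applies. For small $\theta_0$ it gives $\|Q\hat MQ\|\le0.83$ and a linearization error of at most $0.01r$. Since $\|\hat M\|\le4$ and $P\mu=e$, an error of at most $r$ becomes an error of at most

$$0.01+0.83r+0.04+0.01r\le0.9r.$$

The claim follows by induction.

A list entry is within distance $1$ of at most one point of a separated set. Taking expectations proves the upper bound in Theorem 4.

**Sharpness.** Let $\nu$ be the uniform probability measure on the sphere of radius $\kappa$ in $\mathbb R^q$. By Newton's shell theorem, $\int(x-\mu)\|x-\mu\|^{-q}\,d\nu=0$ for $\mu\in\mathbb R^q$ inside the sphere. For $\|\mu\|\le\kappa/2$, the weights $\ell'(\|x-\mu\|^2)$ are of order $\kappa^{-q}$ and differ from $\|x-\mu\|^{-q}$ by $O(\kappa^{-q-2})$. The reweighted mean of $\nu$ thus moves such a point by $O(1/\kappa)$.

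The same holds, uniformly on this compact ball, for a sufficiently fine empirical approximation of $\nu$. For large $\kappa$ the whole $q$-dimensional ball is $\theta_0$-stalled, and it contains $\Omega(\kappa^q)$ separated points. ∎

## Appendix B: Proof of Proposition 5

Direct differentiation gives three facts about $y\mapsto\ell(\|y\|^2)$. It is $1$-Lipschitz. Its Hessian is at least $I$ for $\|y\|\le1/4$. Its derivatives of order $k=1,2,3$ are

$$O\big((1+\|y\|)^{2-q-k}\big). \tag{4}$$

**The sites.** Put $L=\ln^2m$. For $q=2$, take the $K=m$ vertices of a regular polygon.

For $q=4$, write points of the sphere as $R(\sin\vartheta\,e^{i\psi},\cos\vartheta\,e^{i\psi'})$. Under the uniform probability measure $\nu$, the variables $\sin^2\vartheta$, $\psi$ and $\psi'$ are independent and uniform. Let $K=\sum_{h=1}^mh(m+1-h)$, and define $0=\vartheta_0<\dots<\vartheta_m=\pi/2$ by

$$\sin^2\vartheta_h-\sin^2\vartheta_{h-1}=h(m+1-h)/K.$$

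Cut the $h$-th band into $h$ equal intervals of $\psi$ and $m+1-h$ equal intervals of $\psi'$. Summation gives $\sin\vartheta_h\asymp h/m$ and $\cos\vartheta_h\asymp(m-h)/m$, and hence $\vartheta_h-\vartheta_{h-1}\asymp1/m$. Each cell therefore has measure $1/K$ and diameter $O(L)$. The coordinate midpoints of the cells are $\Omega(L)$ apart, and we take them as the sites.

**Part (a).** A ball of radius $t$ contains $O(1+(t/L)^{q-1})$ sites, and every site other than $z_j$ is $\Omega(L)$ away from $\mu$. The $i$-th nearest of these other sites is thus at distance $\Omega(Li^{1/(q-1)})$. Consequently,

$$\sum_{l\ne j}\|\mu-z_l\|^{1-q}=O(L^{1-q}\log m)=O(\omega). \tag{5}$$

**The unperturbed objective.** Put $H_j(\mu)=\sum_{l\ne j}\ell(\|\mu-z_l\|^2)$ and $F_0(\mu)=\sum_l\ell(\|\mu-z_l\|^2)$. We show that, when $z_j$ is nearest to $\mu$,

$$H_j(z_j)=v+O(\omega),\qquad F_0(\mu)\ge v+\min\{1,\ell(\|\mu-z_j\|^2)\}-O(\omega). \tag{6}$$

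Let $q=2$. Symmetry gives $H_j(z_j)=v$. By (4) and (5), $H_j=v+O(\omega)$ on $\mathcal B(z_j,2)$. The planar harmonic function $\zeta\mapsto\sum_l\ln\|\zeta-z_l\|^2$ therefore equals $v+\ln4+O(\omega)$ on the circles of radius $2$ about the sites. It tends to infinity at infinity, so by the minimum principle it is at least $v+1$ outside these circles.

Let $\zeta$ be the projection of $\mu$ onto the plane, which has the same nearest site. If $\|\zeta-z_j\|\ge2$, then $F_0(\mu)\ge F_0(\zeta)\ge v+1$. Otherwise $H_j(\mu)\ge H_j(\zeta)\ge v-O(\omega)$. This proves (6).

Let $q=4$ and $U(\mu)=\int\|\mu-x\|^{-2}\,d\nu(x)$. We have

$$\sum_{l\ne j}\frac1{1+\|\mu-z_l\|^2}=KU(\mu)+O(\omega). \tag{7}$$

To see this, note that $K\nu(\mathcal B(\mu,t))=O((t/L)^3)$. Cell $j$ and the $O(1)$ cells within distance $O(L)$ of $\mu$ thus contribute $O(L^{-2})$ to either side. Any other cell $l$ contributes an error $O(L\|\mu-z_l\|^{-3})$, and these errors sum to $O(L^{-2}\log m)$ by (5).

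Newton's theorem gives $U(\mu)=\max\{R,\|\mu\|\}^{-2}$ on $\mathbb R^4$. Projection onto $\mathbb R^4$ can only increase $U$, so $U\le R^{-2}$ everywhere, with equality at the sites. Since $\ell(t)=1-1/(1+t)$, (6) follows from (7).

**Parts (b) and (c).** Take $\delta_0\le1/200$. By (4) and (5), wherever $z_j$ is nearest, $\sum_{l\ne j}f_l$ equals $H_j+O(\omega)$ and has gradient and Hessian $O(\omega)$. On $\mathcal B_j$, the Hessian of $f_j$ is at least $(1-O(\delta_0))I$. With (6), this proves (b) for small $\delta_0$ and large $m$. Outside the balls,

$$F\ge F_0-\delta_0-O(\omega)\ge v+\tfrac1{17}-\tfrac1{200}-O(\omega)\ge v+\tfrac1{20}.\qquad∎$$

## Appendix C: Proof of Theorem 6

Suppose two parties hold sets $S_1,S_2\subseteq\{1,\dots,K\}$. Deciding whether the sets intersect, with error at most $1/3$, requires $\Omega(K)$ bits of communication, even with shared randomness [13].

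Apply Proposition 5 with the largest $m$ for which $R+1\le\kappa$, and fix a unit vector $e$. Each party puts two samples near every site $z_l$. Both are at $z_l$ if $l$ belongs to that party's set, and they are at $z_l\pm\delta_0e$ otherwise. Thus $n=4K$ and $F=K\mathcal L$.

By convexity and symmetry, $f_j$ attains its minimum over $\mathcal B_j$ at $z_j$. Put $c=\ell(\delta_0^2)$. That minimum is $0$ if $j\in S_1\cap S_2$, and at least $c/2$ otherwise. A $(c/n)$-minimizer of $\mathcal L$ minimizes $F$ to within $c/4$. If the sets intersect, (b) and (c) force it to lie in a ball $\mathcal B_j$ with $j\in S_1\cap S_2$.

The parties run the method using shared randomness. They answer each oracle call by exchanging their rounded contributions to $\nabla\mathcal L(\mu)$ and to $\mathcal L(\mu)-\ell(\|\mu\|^2)$. These contributions are bounded by $1$ and $\kappa$, so each call costs $O(b+\log\kappa)$ bits. Finally, they test whether the site nearest to the output belongs to both sets. This decides intersection, so there must be $\Omega(K/(b+\log\kappa))$ calls. ∎

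## Appendix D: Proof of Theorem 7

We use the following consequence of SETH [14], [15]. For every $\alpha\in(0,1]$ and $\gamma'>0$ there is a constant $c$ with this property. Given lists $A,A'$ of $\lceil N^\alpha\rceil$ and $N$ vectors in $\{0,1\}^d$, where $d=\lceil c\log_2N\rceil$, no randomized algorithm decides in time $O(N^{1+\alpha-\gamma'})$ whether some $a\in A$ and $a'\in A'$ are orthogonal. The case $\alpha<1$ follows from the usual balanced case by splitting one list into groups.

It suffices to treat $\gamma<\lambda$. Set $\alpha=\lambda-\gamma/2$ and $\gamma'=\gamma/4$. Take $K\asymp N^\alpha$ sites from Proposition 5, with $K\ge|A|$. By repeating vectors, arrange that $A=(a_1,\dots,a_K)$ and that $A'$ splits into $K$ equal lists $A'_1,\dots,A'_K$. Call $j$ *good* if $a_j$ is orthogonal to some member of $A'$.

We will make all wells that are not good equally deep, and all good wells deeper.

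**Step 1: Code samples.** Let $k$ be an even integer, chosen in Step 5. Split the coordinates into $k/2$ blocks of length $\lceil2d/k\rceil$, padding with zeros, and list every block twice. A non-orthogonal pair of vectors is then non-orthogonal on at least two of the $k$ listed blocks. Each block has $D=2^{\lceil2d/k\rceil}$ possible patterns.

Let $\xi(a)\in\{0,1\}^{kD}$ have entry $1$ at $(h,u)$ exactly when $a$ has pattern $u$ on block $h$. For $a'\in A'$ and $\sigma,\tau\in\{\pm1\}^k$, define

$$\chi(a',\sigma,\tau)_{h,u}=\begin{cases}\sigma_h&\text{if $u$ is orthogonal to $a'$ on block $h$},\\ \tau_h&\text{otherwise.}\end{cases}$$

As in a randomized encoding [16], the signs will hide everything about a pair except whether it is orthogonal.

Work in $\mathbb R^q\times\mathbb R^{kD}\times\mathbb R$, and put $\delta=\omega/(kD)$. The *probe* at site $j$ is $y_j=(z_j,\delta\xi(a_j),0)$. The *code samples* at site $l$ are, with multiplicity,

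$$\big(z_l,\ \delta\chi(a',\sigma,\tau),\ 0\big),\qquad a'\in A'_l,\quad\sigma,\tau\in\{\pm1\}^k,\quad\textstyle\prod_h\sigma_h=1.$$

All these points are within $\omega$ of their sites. Let $g_l(\mu)$ be the average loss over the code samples at site $l$. Let $\bar g_l(\mu)$ be the same average without the restriction on $\prod_h\sigma_h$. With $\mathbb E$ taken over uniform $a'\in A'_l$ and unrestricted signs,

$$g_l(\mu)-\bar g_l(\mu)=\mathbb E\Big[\ell(\|x-\mu\|^2)\prod_h\sigma_h\Big], \tag{8}$$

where $x=(z_l,\delta\chi,0)$. At a probe,

$$\|x-y_j\|^2=\rho_{jl}-2\delta^2S,\qquad\rho_{jl}=\|z_j-z_l\|^2+\delta^2(k+kD),\qquad S=\langle\xi(a_j),\chi\rangle.$$

**Step 2: What the probes detect.** Suppose $j$ is not good. For each $a'$, the sum $S$ omits at least two of the signs $\sigma_h$. Each coordinate of the gradient $2\ell'(\rho_{jl}-2\delta^2S)(y_j-x)$ involves at most one sign beyond those in $S$. Averaging over a remaining $\sigma_h$ in (8) gives

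$$g_l(y_j)=\bar g_l(y_j),\qquad\nabla g_l(y_j)=\nabla\bar g_l(y_j)\qquad\text{for all }l. \tag{9}$$

If instead $a'$ is orthogonal to $a_j$, then $S=\sum_h\sigma_h$. The average over the signs in (8) is a $k$-th central difference. It equals $(-2\delta^2)^k\ell^{(k)}(t)$ for some $t\in[0,5R^2]$. Both losses satisfy $(-1)^{k-1}\ell^{(k)}(t)\ge(1+t)^{-k-1}$, and non-orthogonal vectors still contribute zero. So for good $j$,

$$\sum_lg_l(y_j)\le\sum_l\bar g_l(y_j)-\Gamma,\qquad\Gamma=\frac{\delta^{2k}}{N(6R^2)^{k+1}}. \tag{10}$$

The quantities $\bar g_l(y_j)$ and $\nabla\bar g_l(y_j)$ can be computed without searching for orthogonal pairs. With unrestricted signs, $S$ is a sum of $k$ independent uniform signs, whatever $a'$ is. The value is thus an explicit sum of $k+1$ terms.

For the gradient we also need $\mathbb E[\ell'(\rho_{jl}-2\delta^2S)\chi_{h,u}]$. For fixed $a'$, the sign $\chi_{h,u}$ is either the $h$-th summand of $S$ or independent of $S$. The expectation is therefore $\mathbb E[\ell'(\rho_{jl}-2\delta^2S)S/k]$ times the fraction of $a'\in A'_l$ for which the first case occurs. This fraction depends only on $l$, $h$, $u$ and the pattern of $a_j$ on block $h$. One scan of $A'$ tabulates all $KkD^2$ fractions.

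**Step 3: Leveling the wells.** Let $e$ be the last coordinate vector. At site $l$, add as many *tuning samples* as there are code samples, half at each of the points

$$y_l+u_l\pm\sqrt{s_l-\|u_l\|^2}\;e.$$

The parameters range over the closed convex set

$$u_l\perp e,\qquad\|u_l\|\le\sqrt\omega,\qquad\tfrac12\sqrt\omega\le s_l\le2\sqrt\omega. \tag{11}$$

For large $N$, these points are well defined and lie in $\mathcal B(z_l,\delta_0)$. Let $h_l$ be their average loss. For $\mu\perp e$,

$$h_l(\mu)=\ell(t),\qquad\nabla h_l(\mu)=2\ell'(t)(\mu-y_l-u_l),\qquad t=\|\mu-y_l\|^2-2\langle\mu-y_l,u_l\rangle+s_l. \tag{12}$$

The full data set satisfies $K\mathcal L=F=\frac12\sum_l(g_l+h_l)$. Put $\bar F=\frac12\sum_l(\bar g_l+h_l)$ and $v^*=v+\sqrt\omega/2$. We choose the parameters so that

$$\bar F(y_j)=v^*,\qquad\nabla\bar F(y_j)=0\qquad\text{for all }j. \tag{13}$$

Let $V_j$ and $G_j$ be the value and gradient of $2\bar F-h_j$ at $y_j$. They do not depend on $(s_j,u_j)$, and $G_j\perp e$. By (12), conditions (13) hold at any fixed point of the map

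$$s_j^+=\ell^{-1}(2v^*-V_j),\qquad u_j^+=\frac{G_j}{2\ell'(s_j^+)}. \tag{14}$$

Apply Proposition 5(b) to the families $(\bar g_l)$ and $(h_l)$. Since $\bar g_j$ and its gradient are $O(\omega)$ at $y_j$, we get $V_j=2v+O(\omega)$ and $G_j=O(\omega)$. Hence $s_j^+=\sqrt\omega+O(\omega)$ and $u_j^+=O(\omega)$, so (14) maps (11) into itself.

By (12), the derivatives of $V_j$ and $G_j$ with respect to $(s_l,u_l)$ are $O(\|z_j-z_l\|^{1-q})$ for $l\ne j$. By Proposition 5(a), the map (14) is $O(\omega)$-Lipschitz in the norm $\max_l(|s_l|+\|u_l\|)$. It is therefore a contraction, and we use its fixed point.

**Step 4: Decoding.** If $j$ is not good, (9) and (13) show that $y_j$ is a stationary point of $F$ with value $v^*$. Convexity gives $F\ge v^*$ on $\mathcal B_j$. Outside all the balls, $F>v^*$ by Proposition 5(c). If $j$ is good, (10) gives $F(y_j)\le v^*-\Gamma/2$. Consequently, when a good index exists, every point with $F\le\min F+\Gamma/4$ lies in a good ball.

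Let $\epsilon$ be a power of two in $[\Gamma/(48K),\Gamma/(12K)]$, and round each sample with error at most $\epsilon$. This changes $\mathcal L$ by at most $\epsilon$ everywhere. An $\epsilon$-minimizer of the rounded instance thus minimizes $F$ to within $3K\epsilon\le\Gamma/4$.

We find the site $z_j$ nearest to the solver's output and compare $a_j$ with all of $A'$. This decides whether an orthogonal pair exists. Because the sites are far apart, a point within distance $1$ of a global minimizer serves equally well.

**Step 5: Parameters.** The instance has

$$n\asymp4^kN,\qquad p=q+kD+1,\qquad b=O(k\log(kDN)).$$

With $\mu^\star=0$, its noise level is at most $R+1=O(N^{\alpha/(q-1)}\log^2N)$. This is below $n^\beta$ for large $N$.

An iteration of (14) costs $K^2\operatorname{poly}(p,b)$ by Step 2. As the map is a contraction, $O(b)$ iterations with $O(b)$-bit arithmetic give the accuracy needed for rounding. The reduction therefore takes time $(n+K^2)\operatorname{poly}(p,b)$.

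Each of $1$, $2\alpha$ and $1+\lambda-\gamma$ is at most $1+\alpha-\gamma/2$. A solver running in time $O(n^{1+\lambda-\gamma})$ would thus decide orthogonality in time

$$N^{1+\alpha-\gamma/2}\cdot16^k\operatorname{poly}(k,D,\log N).$$

For the first statement, take $k=2\lceil\eta\log_2N\rceil$ with a small constant $\eta>0$. Then $D=O(1)$, $p=O(\log n)$ and $b=O(\log^2n)$. For the second, take $k$ to be a large even constant. Then $D=O(N^{2c/k})$, $p\le n^\gamma$ and $b=O(\log n)$. In both cases the factor $16^k\operatorname{poly}(k,D,\log N)$ is $O(N^{\gamma/4})$, which contradicts SETH. ∎

## Appendix E: Proof of Theorem 8

We first show how to finish from a point near a minimizer. We eliminate the strongly convex directions by a Lyapunov–Schmidt reduction and then, as in [5], optimize a polynomial. We use the following result [17]: feasibility of $s$ polynomial inequalities of degree $d\ge2$ in $k$ real variables, with $B$-bit integer coefficients, is decidable in time $B^{O(1)}(sd)^{O(k)}$.

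**Lemma 12** (Local Solution)**.** *There is an absolute constant $c_0>0$ with the following property. Given $c$ and $r\ge1$, suppose a stationary point $\hat\mu\in\mathcal B(c,c_0r)$ satisfies $\hat t_i\ge r$ for all $i$. Then a point $\mu$ with $\mathcal L(\mu)\le\mathcal L(\hat\mu)+\epsilon/2$ can be computed in time $n\operatorname{poly}(p,b)$.*

*Proof.* Take $y_i$, $t_i$ and $M$ at $(c,1)$, and put $W=\frac1n\sum_it_i^{-q}$. If $c_0\le1/2$, then $t_i\ge r/2$. Differentiation gives

$$\nabla^2\mathcal L(c)=\frac2n\sum_it_i^{-q}\Big(I-q\frac{y_iy_i^\top}{t_i^2}\Big)=2W(I-M).$$

For a small absolute constant $\rho$, define

$$G(z)=\frac{\mathcal L(c+\rho rz)-\mathcal L(c)}{2W\rho^2r^2}.$$

The denominator is at most $2^{q+1}\rho^2\le1$.

Extend $G$ to complex $z$ using the bilinear form $y^\top y$. For $\|z\|\le2$, the displacement $\rho rz$ multiplies each $t_i^2$ by $1+O(\rho)$ and changes $y_i/t_i$ by $O(\rho)$. For small $\rho$, the function $G$ is therefore holomorphic there, with $\|\nabla^2G-(I-M)\|\le1/4$. In particular, $\|\nabla^2G\|\le4$.

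Set $c_0=\rho/320$, so that $\hat z=(\hat\mu-c)/(\rho r)$ has norm at most $1/320$. Take $E$ from (2) with $\eta=1/5$, so that $\dim E\le20$ and $\|QMQ\|\le1/4$. For $y$ in the complexification of $E$ with $\|y\|\le1/32$, consider

$$u\longmapsto u-Q\nabla G(y+u)$$

on the ball $\|u\|\le1/2$ in the complexification of $E^\perp$. Its derivative has norm at most $1/2$. Its value at $0$ has norm at most $4\|y-\hat z\|\le1/4$. It is thus a contraction of that ball.

The fixed point $u(y)$ is a uniform limit of holomorphic iterates. It is therefore holomorphic in $y$, and real for real $y$. Uniqueness gives $u(P\hat z)=Q\hat z$. The function $g(y)=G(y+u(y))$ is bounded by an absolute constant, and $g(P\hat z)=G(\hat z)$.

In orthonormal coordinates on $E$, consider the cube of half-width $1/320$ centered at $0$. It contains $P\hat z$ and lies in $\|y\|\le1/64$. By Cauchy's estimates, the Taylor polynomial of $g$ of degree less than $d$ has error $O(2^{-d})$ on this cube.

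Tensor Chebyshev interpolation with $d$ nodes per coordinate reproduces that polynomial and has operator norm at most $(2d)^{20}$. Some $d=O(b)$ thus yields an interpolant within $\epsilon/16$ of $g$. It needs $\operatorname{poly}(b)$ values of $g$, each obtained to sufficient accuracy by $O(b)$ contraction steps.

Round the coefficients, keeping the total error below $\epsilon/8$. Minimize the resulting polynomial over the cube to within $\epsilon/8$, by bisection on the value and then on the coordinates, using [17]. This takes time $\operatorname{poly}(b)$, since there are at most $20$ variables. For the resulting $y$, return a sufficiently accurate approximation of $c+\rho r(y+u(y))$. ∎

Now let $\hat\mu$ be a global minimizer. Call a pair $(c,r)$ *successful* if $\|c-\hat\mu\|\le2r$ and $\hat t_i\ge r\ge1$ for all $i$. For such a pair $w(r)=0$. Lemma 10 with $\theta=c_0/C_1$, followed by Lemma 12 at each of its outputs, then produces an $(\epsilon/2)$-minimizer. It remains to find a short list containing a successful pair.

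* For the deterministic bound, take all pairs $(x_j,r)$ with $r$ a power of two in $[1,3\kappa]$. If $x_j$ is a sample nearest to $\hat\mu$ and $r\le\hat t_j<2r$, the pair is successful. There are $O(n\log\kappa)$ pairs.
* For the randomized bound, take all pairs $(c,1)$ with $c$ in the list of Appendix A. There are $O(\kappa^q\log^2\kappa)$ pairs, and one is successful with probability at least $0.9$.

Use the first list if $n\le\kappa^q$ and the second otherwise. Generating and processing the list takes time $n\operatorname{poly}(p,b)$ per pair. Calls to Lemma 12 whose hypothesis fails are cut off at the same time bound. Evaluate $\mathcal L$ at all outputs to within $\epsilon/4$ and return the best.

Arithmetic with $\operatorname{poly}(p,b)$ bits suffices throughout. On the successful branch all divisors are at least $2^{-\operatorname{poly}(p,b)}$, the inequalities of Appendix A have constant slack, and the iteration in Lemma 12 contracts rounding errors. ∎
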